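# A convex-order inequality for suprema of empirical processes with heavy tails on the left, and its sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the supremum $Z_n$ of an empirical process of $n$ i.i.d. observations over a countable class of centered functions bounded above by 1, with left tails dominated by $(c/t)^p$, $1<p<2$. For $c$ at least an explicit threshold $c_p$, Marchina compared $Z_n-\mathbb E Z_n$ with an extremal i.i.d. sum $S_n$ on a cone of increasing convex functions. We show that, for every $n$, the comparison cannot be extended to all convex functions, and we find the exact order of the correction that restores it. If $c\ge c_p$, it suffices to add to $S_n$ a number of summands depending only on $(p,c)$, and the least sufficient dilation of $S_n$ is $1+\Theta(1/n)$. If $c<c_p$, the number of additional summands needed is of order $n$, and even the comparison of Laplace transforms fails.

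## 1. Introduction

Fix $1<p<2$ and $c>0$, and let $\eta$ be a negative random variable with $\mathbb P(\eta\le -t)=\min(1,(c/t)^p)$ for $t>0$. Consider i.i.d. random variables $X,X_1,\dots,X_n$ in an arbitrary measurable space. We call a nonempty countable class $\mathcal F$ of measurable functions *admissible* if every $f\in\mathcal F$ satisfies

$$f\le 1,\qquad \mathbb E f(X)=0,\qquad \mathbb E(-t-f(X))_+\le \mathbb E(-t-\eta)_+\quad\text{for all } t>0. \tag{1.1}$$

The last condition holds in particular if $\mathbb P(f(X)\le -t)\le (c/t)^p$ for all $t>0$. Variances may be infinite, and the negative parts need not have an envelope. We study

$$Z_n:=\sup_{f\in\mathcal F}\sum_{k=1}^n f(X_k).$$

The inequalities of Talagrand [14] and Bousquet [4] do not apply here. Marchina [8] obtained an exponential bound for the upper deviations of $Z_n$ under the additional condition

$$c\ge c_p:=\Big(\frac{p-1}{2p-1}\Big)^{1/p}, \tag{1.2}$$

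which he presents as technical. His main lemma [8, Lemma 3.1] yields

$$\mathbb E\varphi(Z_n-\mathbb EZ_n)\le \mathbb E\varphi(S_n)\qquad\text{for }\varphi\in\mathcal H^2_+. \tag{1.3}$$

Here $\mathcal H_+^2$ is Pinelis' cone, generated by the functions $(x-t)_+^2$, and $S_n$ is the sum associated with a single extremal function.

This Note asks how far (1.3) can be improved. The cone $\mathcal H^2_+$ contains neither $(x-t)_+$, which governs the conditional value-at-risk, nor $|x|^r$, nor any function that detects lower deviations. We show that (1.3) is false for general convex $\varphi$, but becomes true when $S_n$ is replaced by $S_{n+K}$ with $K$ independent of $n$. We also show that (1.2) is necessary, both for this statement and for (1.3).

Besides [8], the closest works are those of Bentkus [2] and Marchina [7] on convex comparison for unbounded increments, and Marchina [9] on suprema with finite variances. In the Bennett–Hoeffding setting, the optimality of a cone of test functions was studied by Pinelis [11]. Eshima, Esposito and Paudice [5] recently proved one-sided exponential bounds under conditional moments of order $p$. Khribch and Chérief-Abdellatif [6] study convex majorants under a tail envelope. Remark 2.3 explains why bounding each increment by a common majorant cannot give our result.

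Our proof starts from the martingale decomposition of Rio [13] and Marchina [8]. We also borrow the idea that independent noise can create stochastic dominance; see Aubrun and Nechita [1] and Pomatto, Strack and Tamuz [12]. The two laws that we must compare have the same mean, so those results do not apply. We instead prove dominance on a half-line, by a renewal argument, and control the remaining error using the symmetry of $Z_n$.

## 2. Result

Let $A>0$ and $q\in(0,1)$ be defined by

$$c^p=\frac{(p-1)A^p}{pA+p-1},\qquad q=\frac{pA}{pA+p-1}. \tag{2.1}$$

The first expression increases with $A$, so (1.2) is equivalent to $A\ge1$. Let $\zeta$ have an atom of mass $q$ at 1 and density $pc^p|x|^{-p-1}$ on $(-\infty,-A)$. This is the centered variable $\zeta_{q_0}$ of [8], and it satisfies the conditions imposed on $f(X)$ in (1.1). Let $S_n$ be the sum of $n$ independent copies of $\zeta$, with $S_0=0$.

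Write $V\le_{cx}V'$ if $\mathbb E\varphi(V)\le\mathbb E\varphi(V')$ for every convex $\varphi$. Letting the law of $X$ and the admissible class vary, define

$$K_n:=\min\{K\in\{0,1,2,\dots\}:\ Z_n-\mathbb EZ_n\le_{cx}S_{n+K}\text{ for every admissible class}\},$$

$$\lambda_n:=\inf\{\lambda\ge1:\ Z_n-\mathbb EZ_n\le_{cx}\lambda S_{n}\text{ for every admissible class}\}.$$

**Theorem 2.1.** *Let $1<p<2$ and $c>0$. There are positive constants $\kappa$ and $K$, depending only on $(p,c)$, such that the following holds for every $n\ge1$.*

*(a) If $c\ge c_p$, then*
$$1\le K_n\le K\qquad\text{and}\qquad 1+\frac\kappa n\le\lambda_n\le 1+\frac Kn .$$

*(b) If $c<c_p$, then*
$$\kappa n\le K_n\le Kn\qquad\text{and}\qquad 1+\kappa\le\lambda_n\le1+K .$$
*In this case there are an admissible class and $s>0$, both independent of $n$, such that $\mathbb Ee^{s(Z_n-\mathbb EZ_n)}\ge e^{\kappa n}\,\mathbb Ee^{sS_n}$.*

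*Moreover, the bound on $K_n$ in (a) cannot be an absolute constant:*

*(c) For $c=c_p$, the quantity $\liminf_{n\to\infty}K_n$ tends to infinity as $p\uparrow2$.*

All the lower bounds come from classes in which every $f(X)$ has exactly the law of $\zeta$. The constant $K$ produced by the proof is not explicit.

Part (a) identifies the worst case on both sides of the mean up to a relative error $O(1/n)$. For $0<u<1$, let $Q_V(u):=\inf_t\{t+u^{-1}\mathbb E(V-t)_+\}$ be the conditional value-at-risk of $V$. It satisfies $\mathbb P(V>Q_V(u))\le u$.

**Corollary 2.2.** *Assume $c\ge c_p$. Let $\mathcal N(V)$ denote $\|V\|_r$ with $1\le r<p$, or $Q_V(u)$, or $Q_{-V}(u)$. Then, with the supremum taken over all laws of $X$ and all admissible classes,*
$$\mathcal N(S_n)\le\sup\mathcal N(Z_n-\mathbb EZ_n)\le\Big(1+\frac Kn\Big)\mathcal N(S_n),$$
*where $K$ does not depend on $n$, $r$ or $u$.*

Indeed, these functionals are positively homogeneous and monotone for $\le_{cx}$, and a class with one element gives the lower bound.

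**Remark 2.3.** Suppose that a law $\xi$ dominates, in convex order, the martingale increments of all admissible suprema. Then $\xi\ge_{cx}\zeta$, and the two laws differ because $K_1\ge1$. Hence $\mathbb Ee^{\xi}>\mathbb Ee^{\zeta}$. A sum of $n$ copies of $\xi$ can therefore be dominated by $S_{n+K}$ only if $K$ grows at least linearly in $n$.

## 3. Proof

The letters $C,\kappa$ denote positive constants that depend only on $(p,c)$ and may change from line to line. Numbered constants are fixed. Auxiliary random variables are independent of each other and of the sample. For centered variables, $\le_{cx}$ need only be tested on the functions $(x-t)_+$.

Since $S_{n+K}=(1+K/n)\,\mathbb E[S_n\mid S_{n+K}]$, Jensen's inequality gives

$$\lambda_n\le 1+K_n/n. \tag{3.1}$$

We shall therefore bound $K_n$ from above and $\lambda_n$ from below.

Put $Y:=1-\zeta$ and $B:=A+1$. The law $\mu$ of $Y$ has mean 1, an atom $q$ at 0, and density $\rho(z)=pc^p(z-1)^{-p-1}$ on $(B,\infty)$. Write $\Sigma_j:=j-S_j=Y_1+\dots+Y_j$. For $m\in[0,1]$, define $b(m)\in[B,\infty]$ by $\mathbb E[Y\mathbf 1_{Y\le b(m)}]=m$, and set

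$$Y^m:=Y\mathbf 1_{Y>b(m)},\qquad \zeta^m:=1-m-Y^m .$$

The superscript is an index. The variable $\zeta^m$ is centered, and $\zeta^0=\zeta$.

Let $U$ be uniform on $[0,1]$. Since $b'(m)\rho(b(m))=1/b(m)$, every $C^1$ function $h$ with $h'$ bounded on $(-\infty,1]$ satisfies

$$\frac{d}{dm}\mathbb Eh(\zeta^m)=\mathbb Eh'\big(1-m-b(m)U\big)-\mathbb Eh'(\zeta^m),\qquad 0\le m<1. \tag{3.2}$$

There are four steps.

1. We compare the martingale increments of $Z_n$ with the variables $\zeta^m$ and collect estimates on $S_j$.
2. For $c\ge c_p$, we bound the error made in replacing $\zeta^m$ by $\zeta$ in the presence of a fixed independent noise.
3. We show that a bounded number of additional summands absorbs the sum of these errors.
4. We construct the examples.

### Step 1: Martingale decomposition and preliminary estimates

Suprema over increasing finite subclasses converge to $Z_n$ in $L^1$, so for the upper bounds we may assume that $\mathcal F$ is finite. Let $\mathbb E_k$ denote conditional expectation given $\mathcal G_k:=\sigma(X_1,\dots,X_k)$. Set

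$$M_k:=\mathbb E_kZ_n-\mathbb EZ_n,\qquad Z^{(k)}:=\max_f\sum_{i\ne k}f(X_i),\qquad m_k:=\mathbb E_{k-1}[Z_n-Z^{(k)}].$$

Part (i) of the next lemma is inequality (3.6) of [8], whose short proof we include. A similar use of exchangeability to that in (ii) appears in [9].

**Lemma 3.1.** *(i) We have $m_k\in[0,1]$ and, conditionally on $\mathcal G_{k-1}$, $M_k-M_{k-1}\le_{cx}\zeta^{m_k}$.*

*(ii) For $k\le l\le n$, we have $\mathbb E_{k-1}m_l=m_k$.*

**Proof.** Let $f_{(k)}$ be the first maximizer in $Z^{(k)}$. It is a function of $(X_i)_{i\neq k}$, and
$$f_{(k)}(X_k)\le Z_n-Z^{(k)}\le1 .$$
Hence $m_k\in[0,1]$. The variable $H_k:=1-\mathbb E_k[Z_n-Z^{(k)}]$ is nonnegative with conditional mean $1-m_k$, and $M_k-M_{k-1}=1-m_k-H_k$.

Condition on $\mathcal G_{k-1}$ and write $m=m_k$. If $m=1$, then $H_k=0$. Otherwise, Jensen's inequality and (1.1) give, for $z\ge b(m)$,
$$\mathbb E_{k-1}(H_k-z)_+\le\mathbb E(1-z-\eta)_+=\mathbb E(Y^m-z)_+ .$$
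The two outer terms are equal for $z\le0$. On $[0,b(m)]$, the first is convex in $z$ and the last is affine. The inequality between them therefore holds for all $z$, which proves (i).

Exchanging $X_k$ and $X_l$ shows that $\mathbb E_{k-1}Z^{(l)}=\mathbb E_{k-1}Z^{(k)}$, which proves (ii). $\square$

We shall use the function $E_a(s):=\int_1^\infty e^{-su}u^{-a}du$ for $a\in\{p,p+1\}$. It extends analytically to $\mathbb C\setminus(-\infty,0]$, where

$$E_a(s)=\Gamma(1-a)s^{a-1}-\sum_{i\ge0}\frac{(-s)^i}{i!\,(i+1-a)}=\frac{e^{-s}}{s}\int_0^\infty e^{-v}\Big(1+\frac vs\Big)^{-a}dv. \tag{3.3}$$

The series is in [10, §8.19], and the integral comes from the substitution $u=1+v/s$. In particular, $E_a(As)=O(1/|s|)$ on $\{|\operatorname{Re}s|\le1,\ |\operatorname{Im}s|\ge1/2\}$.

The characteristic function of $\zeta$ is $\chi(\theta)=qe^{i\theta}+(1-q)pE_{p+1}(iA\theta)$. With $\alpha:=pc^p\Gamma(-p)>0$, we get

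$$\chi(\theta)=1+\alpha(i\theta)^p+O(\theta^2)\ \text{ as }\theta\to0,\qquad |\chi(\theta)|\le e^{-\kappa\min(|\theta|^p,1)}. \tag{3.4}$$

The second bound uses $\cos(\pi p/2)<0$ near the origin, and the absolutely continuous part of $\zeta$ elsewhere. Thus $j^{-1/p}S_j$ converges in law to a nondegenerate centered stable variable. Truncating the summands at $j^{1/p}$ also gives $\mathbb E|S_j|\le Cj^{1/p}$.

**Lemma 3.2.** *(i) There is $a>0$ such that, for all large $j$, the law of $-S_j$ is bounded below by the measure*
$$\kappa j\,(x_++j^{1/p})^{-p-1}\,\mathbf 1_{x\ge-aj^{1/p}}\,dx .$$

*(ii) If $\Theta\ge0$ and $\mathbb P(\Theta>z)\le C_0z^{-p}$ for all $z>0$, then $\mathbb E\Theta-\Theta\le_{cx}S_K$ for an integer $K$ depending only on $(p,c,C_0)$.*

**Proof.** (i) For a small $a>0$ and all large $j$, the events
$$\{\Sigma_{j-1}-j\le-2aj^{1/p}\}\quad\text{and}\quad\{\max_{i<j}Y_i\le aj^{1/p}\}$$
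have probabilities bounded away from zero. Both are decreasing in the independent variables $Y_i$, so they are positively correlated by Harris' inequality [3, Theorem 2.15]. By tightness, their intersection with $\{\Sigma_{j-1}-j\ge-Cj^{1/p}\}$ still has probability at least $\kappa$ if $C$ is large.

On this intersection, for $x>-aj^{1/p}$, the value of $Y_j$ that gives $-S_j=x$ lies in $(aj^{1/p},\,x_++Cj^{1/p}]$. It is then the unique largest summand, and its density is at least $\rho(x_++Cj^{1/p})$. Summing over the $j$ positions of the largest summand proves (i).

(ii) In this part $C$ may depend on $C_0$. For $x\ge0$ and large $K$, part (i) gives
$$\mathbb E(-S_K-x)_+\ge\kappa K(x+K^{1/p})^{1-p}\ge\kappa K^{1/p}(1+x)^{1-p},$$
whereas $\mathbb E(\Theta-\mathbb E\Theta-x)_+\le C(1+x)^{1-p}$. On the other side,
$$\mathbb E(S_K-x)_+\ge\mathbb E(-S_K)_+-x\ge\kappa K^{1/p}-x,$$
whereas $\mathbb E(\mathbb E\Theta-\Theta-x)_+\le C\mathbf 1_{x\le C}$. For large $K$, both comparisons hold for all $x\ge0$. Since the variables are centered, this proves (ii). $\square$

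Taking $\Theta=Y^m\le Y$ gives an integer $N_0$ such that $\zeta^m\le_{cx}S_{N_0}$ for all $m$. By Lemma 3.1 and induction, conditionally on $\mathcal G_{k-1}$, we have $M_n-M_{k-1}\le_{cx}S_{N_0(n-k+1)}$. This proves the upper bounds in (b). It also gives

$$\mathbb E_{k-1}|M_n-M_{k-1}|\le C(n-k+1)^{1/p}. \tag{3.5}$$

### Step 2: The error in one replacement

In Steps 2 and 3 we assume $c\ge c_p$, that is, $B\ge2$. Let $V$ equal $BU$ with probability $2/B$, and 0 otherwise. Then $V\le BU$ and $\mathbb EV=\mathbb EY=1$. Put
$$d(z):=\mathbb P(Y>z)-\mathbb P(V>z),$$
which vanishes for $z<0$. Let $W$ be the sum of two independent exponential variables with rates 1 and $\delta$, and let $w$ be its density. For $j\ge1$, define

$$D_j(y):=\mathbb P(\Sigma_j+W>y)-\mathbb P(\Sigma_{j-1}+V+W>y)=(d*w*\mu^{*(j-1)})(y).$$

**Lemma 3.3.** *There is $\delta=\delta(p,c)>0$ such that, for all $j\ge1$:*

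*(i) $D_j(y)\le0$ for $y\le j$;*

*(ii) $D_j(j+x)\le C(x+j^{1/p})^{-p}$ for $x\ge0$.*

**Proof of (i).** Consider the probability density $r(z):=(p-1)A^{p-1}(z-1)^{-p}\mathbf 1_{z>B}$, and let $\delta_0$ be the Dirac mass at 0. By (2.1), $(z-1)\mu(dz)=q(r-\delta_0)(dz)$. By symmetry of the summands,

$$q\,\big((r-\delta_0)*\mu^{*(j-1)}\big)(dz)=\Big(\frac zj-1\Big)\mu^{*j}(dz).$$

This measure is nonpositive on $[0,j]$. It is therefore enough to find a nonnegative function $\Pi$ on $[0,\infty)$ with

$$d*w=\Pi*(r-\delta_0). \tag{3.6}$$

Let $\mathcal R:=\sum_{i\ge0}r^{*i}$ be the renewal measure of $r$. Let $g$ be the convolution of $-d$, $\mathcal R$ and $e^{-z}\mathbf 1_{z\ge0}$; it is continuous. Then (3.6) holds with

$$\Pi(z):=\delta e^{-\delta z}\int_0^ze^{\delta u}g(u)\,du .$$

We show that $\Pi\ge0$ for small $\delta$. We have

$$d=d_0+\frac qp\,r,\qquad d_0(z):=\Big(1-q-\frac2B\Big(1-\frac zB\Big)\Big)\mathbf 1_{[0,B]}(z).$$

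Since $A\ge1$ and $p<2$,

$$(1-q)B=\frac{(p-1)(A+1)}{pA+p-1}\le\frac{2(p-1)}{2p-1}<\frac23 . \tag{3.7}$$

Thus $d$ is first negative and then positive, and its integral is zero. Hence $-\int_0^zd>0$ for every $z>0$, and consequently $\int_0^zg>0$ for every $z>0$. Also, $g>0$ on some interval $(0,z_1]$.

We claim that $g>0$ on some interval $[z_2,\infty)$. Granting this, uniform convergence as $\delta\to0$ shows that $\int_0^ze^{\delta u}g(u)du>0$ on $[z_1,z_2]$ for small $\delta$. The integral is then positive for every $z>0$, as required.

To prove the claim, write $\hat g(s)=\int_0^\infty e^{-sz}g(z)dz$, and similarly for the other functions. Introduce the entire function $N(s):=q/p+\hat d_0(s)$. For $\operatorname{Re}s>0$,

$$\hat d=N-\frac qp(1-\hat r),\qquad (1+s)\hat g=\frac{-\hat d}{1-\hat r}=\frac qp-\frac{N}{1-\hat r}. \tag{3.8}$$

We have $N(0)=\int d=0$, and (3.7) gives
$$N'(0)=\frac B3-\frac{(1-q)B^2}{2}>0 .$$
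Moreover, $\hat r(s)=(p-1)e^{-s}E_p(As)$. By (3.3), as $s\to0$ in the slit plane, including the edges of the cut,

$$1-\hat r(s)=\Gamma(2-p)(As)^{p-1}+O(s),\qquad \frac{N(s)}{1-\hat r(s)}\sim\beta s^{2-p}\quad\text{with }\beta>0 .$$

Also, $|\hat r(s)|<1$ when $\operatorname{Re}s\ge0$ and $s\ne0$, and both $\hat r$ and $\hat d$ are $O(1/|s|)$ at infinity in the strip $|\operatorname{Re}s|\le1$. By compactness, there is $\omega\in(0,1)$ such that $1-\hat r$ has no zero in the slit half-plane $\operatorname{Re}s\ge-\omega$, apart from the origin. The continuation of $\hat g$ is bounded near 0 and is $O(|s|^{-2})$ at infinity in the strip.

We may thus move the Laplace inversion contour from $\operatorname{Re}s=1$ to $\operatorname{Re}s=-\omega$, going around the cut. This gives

$$g(z)=-\frac1\pi\int_0^\omega e^{-uz}\operatorname{Im}\hat g(-u+i0)\,du+O(e^{-\omega z}).$$

By (3.8), $-\operatorname{Im}\hat g(-u+i0)\sim\beta\sin((2-p)\pi)\,u^{2-p}$ as $u\downarrow0$. Hence $g(z)$ is asymptotic to a positive multiple of $z^{p-3}$. This proves the claim, and we now fix $\delta$.

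**Proof of (ii).** By Fourier inversion,
$$D_j(j+x)=\frac1{2\pi}\int e^{i\theta x}\Psi_j(\theta)\,d\theta,\qquad \Psi_j(\theta):=e^{i\theta}\hat d(i\theta)\hat w(i\theta)\chi(\theta)^{j-1}.$$

Let $l\in\{0,1,2\}$. For $0<|\theta|\le1$, (3.3) and (3.8) show that the $l$-th derivatives of $\hat d(i\theta)$ and $\chi(\theta)-1$ are $O(|\theta|^{p-1-l})$ and $O(|\theta|^{p-l})$ respectively. For $|\theta|\ge1$ they are bounded, by (3.3) and Cauchy's estimates, while those of $\hat w(i\theta)$ are $O(\theta^{-2})$. With (3.4), we obtain

$$|\Psi_j^{(l)}(\theta)|\le\begin{cases}C|\theta|^{p-1-l}e^{-\kappa j|\theta|^p},&0<|\theta|\le1,\\ Ce^{-\kappa j}\theta^{-2},&|\theta|\ge1.\end{cases}$$

The case $l=0$ gives $|D_j|\le C/j$. For $x\ge1$, split the integral with a smooth cutoff at scale $1/x$. The part near zero is $O(x^{-p})$. Two integrations by parts bound the other part by $Cx^{-2}(x^{2-p}+1)$. Hence $|D_j(j+x)|\le C\min(j^{-1},x^{-p})$, which proves (ii). $\square$

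Now define
$$\varphi_j(x):=\mathbb E(x+S_j-W)_+,\qquad G_j(x,m):=\mathbb E\varphi_{j-1}(x+\zeta^m)-\varphi_j(x).$$

**Lemma 3.4.** *Let $j\ge1$ and $m\in[0,1]$. If $x\le0$, then $G_j(x,m)\le0$. If $x>0$ and $\tau:=x+j^{1/p}$, then*

$$G_j(x,m)\le C_1m\tau^{-p}\,\mathbf 1_{jm\le C_1\tau}\le C_1^2\,j^{1/p-2}. \tag{3.9}$$

**Proof.** Let $F$ be the distribution function of $\Sigma_{j-1}+W$, and put $y:=x+j-m$. We have $G_j(x,0)=0$ and, by (3.2),
$$\partial_mG_j(x,m)=\mathbb EF(y-b(m)U)-\mathbb EF(y-Y^m).$$

The first term is at most $\mathbb EF(y-V)$. The function $m\mapsto\mathbb P(0<Y\le b(m))$ has derivative $1/b(m)$, so it is concave and at least $(1-q)m$. On the event $\{0<Y\le b(m)\}$, we have $Y^m=0$ and $Y\ge B$. Therefore

$$\partial_mG_j(x,m)\le D_j(y)-(1-q)\,m\,\big(F(y)-F(y-B)\big).$$

If $x\le0$, this is nonpositive by Lemma 3.3 (i).

If $x>0$, Lemma 3.3 gives $D_j(y)\le C\tau^{-p}$, and so $G_j(x,m)\le Cm\tau^{-p}$. For $j$ larger than some $j_1$, Lemma 3.2 (i), used on the event $\{W\le1\}$, gives $F(y)-F(y-B)\ge\kappa j\tau^{-p-1}$. Integrating in $m$, we then get
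$$G_j(x,m)\le Cm\tau^{-p}-\kappa m^2j\tau^{-p-1},$$
which is nonpositive when $jm>(C/\kappa)\tau$. For $j\le j_1$, the condition $jm\le j_1\tau$ always holds. This proves the first inequality in (3.9). The second follows from $\tau\ge j^{1/p}$. $\square$

### Step 3: Absorbing the errors

Let $\Lambda\ge1$ be a large parameter. Until it is fixed below, *all constants are independent of $\Lambda$*.

**Errors in the range $x\le\Lambda j^{1/p}$.** There are $C_2$ and $\pi_0>0$ such that
$$\mathbb P(0\le S_j-W\le C_2j^{1/p})\ge\pi_0\qquad\text{for all }j\ge1.$$
For large $j$ this follows from the stable limit, and for the other $j$ from the event $\{S_j=j,\ W\le1\}$. Set

$$\varepsilon_j:=\frac{2C_1^2}{\pi_0}j^{1/p-2},\qquad \varepsilon:=\sum_{j\ge1}\varepsilon_j<\infty,\qquad \ell_j:=2\big((\Lambda+C_2)j^{1/p}+\varepsilon_j\big).$$

Let $J_j$ equal $\ell_j$ with probability $\varepsilon_j/\ell_j$, and 0 otherwise. The difference $\mathbb E(u+\varepsilon_j-J_j)_+-u_+$ is nonnegative for all $u$. For $0\le u\le\ell_j/2-\varepsilon_j$, it is at least
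$$\varepsilon_j-\frac{\varepsilon_j}{\ell_j}(u+\varepsilon_j)\ge\frac{\varepsilon_j}2 .$$
Apply this with $u=x+S_j-W$. Together with Lemma 3.4, it gives, for all $x$ and $m$,

$$\mathbb E\varphi_{j-1}(x+\zeta^m)\le\mathbb E\varphi_j(x+\varepsilon_j-J_j)+G_j(x,m)_+\mathbf 1_{x>\Lambda j^{1/p}}. \tag{3.10}$$

The variable $J:=\sum_{j\ge1}J_j$ has mean $\varepsilon$ and satisfies

$$\mathbb P(J>z)\le C\Lambda^{p-1}z^{-p}\qquad\text{for all } z>0. \tag{3.11}$$

This is trivial for $z\le2\varepsilon$. For larger $z$, split the sum at $j=(z/\Lambda)^p$. Since $\mathbb P(J_j\ne0)\le C\Lambda^{-1}j^{-2}$, the later terms all vanish except with probability at most $C\Lambda^{p-1}z^{-p}$. The earlier terms have total variance at most
$$\sum_{j\le(z/\Lambda)^p}\varepsilon_j\ell_j\le C\Lambda\sum_{j\le(z/\Lambda)^p}j^{2/p-2}\le C\Lambda^{p-1}z^{2-p}.$$
Chebyshev's inequality then gives (3.11).

Let $R_j:=\sum_{i\le j}(\varepsilon_i-J_i)$, so that $-J\le R_j\le\varepsilon$. Define the convex functions $\psi_j(x):=\mathbb E\varphi_j(x+R_j)$. We require $\Lambda\ge2\varepsilon$, replace $x$ by $x+R_{j-1}$ in (3.10), and take expectations.

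The error term vanishes unless $x\ge\Lambda j^{1/p}/2$. In that case $x+R_{j-1}+j^{1/p}\le4x$, so by (3.9) it also vanishes unless $jm\le4C_1x$. Separating the events $\{J\le x/2\}$ and $\{J>x/2\}$ and using (3.11), we bound it by
$$C_1m\big((x/2)^{-p}+\Lambda^{-p}\,\mathbb P(J>x/2)\big)\le Cmx^{-p}.$$
Consequently,

$$\mathbb E\psi_{j-1}(x+\zeta^m)\le\psi_j(x)+Cmx^{-p}\,\mathbf 1\{x\ge\Lambda j^{1/p}/2,\ jm\le4C_1x\}. \tag{3.12}$$

**The remaining errors.** Fix $t\in\mathbb R$. Put $T_k:=M_k-t$ and $j_k:=n-k+1$, and let
$$\mathcal A_k:=\{T_{k-1}\ge\Lambda j_k^{1/p}/2,\ \ j_km_k\le4C_1T_{k-1}\}\in\mathcal G_{k-1}.$$
Lemma 3.1 (i) and (3.12), summed over $k$, give

$$\mathbb E\psi_0(T_n)\le\psi_n(-t)+C\sum_{k=1}^n\mathbb E\big[m_kT_{k-1}^{-p}\mathbf 1_{\mathcal A_k}\big]. \tag{3.13}$$

For $a\in\{2^{i-1}\Lambda:i\ge0\}$, let $\sigma_a$ be the first $k$ such that $\mathcal A_k$ holds and $T_{k-1}\in[a,2a)$, with $\sigma_a=\infty$ if there is none. Then $\{\sigma_a=k\}\in\mathcal G_{k-1}$. By Lemma 3.1 (ii), the terms with $T_{k-1}\in[a,2a)$ contribute to the sum in (3.13) at most

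$$a^{-p}\sum_{k=1}^n\mathbb E\Big[\mathbf 1_{\sigma_a=k}\sum_{l=k}^nm_l\Big]=a^{-p}\sum_{k=1}^n\mathbb E\big[\mathbf 1_{\sigma_a=k}\,j_km_k\big]\le8C_1a^{1-p}\,\mathbb P(\sigma_a\le n).$$

On $\{\sigma_a=k\}$ we have $j_k^{1/p}\le4a/\Lambda$. If $\Lambda$ is large enough, (3.5) gives $\mathbb E_{k-1}|T_n-T_{k-1}|\le a/4$ on this event. By Markov's inequality,
$$\mathbb P(\sigma_a\le n)\le2\,\mathbb P(a/2\le T_n\le5a/2).$$
Summing over $a$, we bound the last term of (3.13) by $C_3\,\mathbb E[T_n^{1-p}\mathbf 1_{T_n\ge\Lambda/4}]$.

Now fix $\Lambda$ satisfying the previous requirements and $\Lambda/4\ge\mathbb EW+C_3+1$. Define
$$h(u):=u_+-C_3(u+\mathbb EW)^{1-p}\,\mathbf 1_{u+\mathbb EW\ge\Lambda/4}.$$
Then $h\ge0$ and $h(u)\ge u_+-C_3u^{1-p}\mathbf 1_{u>0}$. Since $\psi_0(x)\ge(x-\mathbb EW)_+$, inequality (3.13) with $t-\mathbb EW$ in place of $t$ yields

$$\mathbb Eh(M_n-t)\le\mathbb E(S_n+R_n+\mathbb EW-W-t)_+\qquad\text{for all }t\in\mathbb R. \tag{3.14}$$

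**Conclusion.** Let $L\ge0$ satisfy $\mathbb P(L>z)=(1+z/v)^{-p}$, so that $\mathbb EL=v/(p-1)\ge v$. We claim that, for $v$ large enough,

$$\mathbb Eh(y-L)\ge(y-\mathbb EL)_+\qquad\text{for all }y\in\mathbb R. \tag{3.15}$$

For $y\le\mathbb EL$, this follows from $h\ge0$. For $y>\mathbb EL$,
$$\mathbb E(y-L)_+-(y-\mathbb EL)=\mathbb E(L-y)_+\ge v^p(2y)^{1-p}.$$
The density of $L$ at $z$ is at most $p/z$. Splitting at $L=y/2$ therefore gives
$$\mathbb E\big[(y-L)^{1-p}\mathbf 1_{L<y}\big]\le\frac{2}{2-p}\,(y/2)^{1-p}.$$
Thus (3.15) holds with $v^p=8C_3/(2-p)$.

Replace $t$ by $t+L-\mathbb EL$ in (3.14), average over $L$, and use (3.15). By Jensen's inequality we may also replace $R_n$ by $\varepsilon-J$. We obtain
$$Z_n-\mathbb EZ_n\le_{cx}S_n+\mathbb E\Theta-\Theta,\qquad \Theta:=W+J+L .$$
The variable $\Theta$ is nonnegative and independent of $S_n$. Its law depends only on $(p,c)$, and $\mathbb P(\Theta>z)\le Cz^{-p}$. Lemma 3.2 (ii) now gives $Z_n-\mathbb EZ_n\le_{cx}S_{n+K}$. With (3.1), this proves the upper bounds in (a).

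### Step 4: Examples and lower bounds

Let $c>0$ be arbitrary and fix $m\in[0,1)$. Take $X=(\xi_0,\xi_1,\xi_2,\dots)$ with independent coordinates. Here $\xi_0$ has the law of $Y$, and each $\xi_i$ with $i\ge1$ has the law of $Y$ conditioned on $Y\le b(m)$. For $i\ge1$, set

$$f_i(X):=1-\xi_0\mathbf 1_{\xi_0>b(m)}-\xi_i\mathbf 1_{\xi_0\le b(m)} .$$

Each $f_i(X)$ has the law of $\zeta$, so the class $\{f_i\}$ is admissible. Almost surely, some coordinate $i\ge1$ vanishes in all $n$ observations, and that $i$ attains the supremum. For this class, therefore,

$$Z_n-\mathbb EZ_n\ \text{ has the law of }\ S_n^m,\ \text{ the sum of $n$ independent copies of }\zeta^m .$$

**Lower bounds in (a).** Fix $a\in(qB,B)$ and put $t:=n-a$. Let $\lambda=1+\kappa/n$ with $0<\kappa\le B-a$. Since $\Sigma_n$ takes no value in $(0,B)$,
$$\mathbb E(\lambda S_n-t)_+=\mathbb E(a+\kappa-\lambda\Sigma_n)_+=q^n(a+\kappa).$$

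For small $u>0$, define $B_u$ by $\mathbb P(0<Y\le B_u)=u$, so that $B_u\to B$ as $u\to0$. Choose $m$ with $\mathbb P(0<Y\le b(m))=u/n$. Then $nm\le uB_u$. The event that all the copies of $Y^m$ vanish gives

$$\mathbb E(S_n^m-t)_+\ge(q+u/n)^n(a-nm)\ge q^n\Big(1+\frac uq\Big)(a-uB_u).$$

Since $a/q>B$, we can choose $u$ and then $\kappa$, independently of $n$, so that $(1+u/q)(a-uB_u)>a+\kappa$. As $\lambda S_n$ increases with $\lambda$ in convex order, $\lambda_n\ge1+\kappa/n$. By (3.1), $K_n\ge1$.

**Lower bounds in (b).** Here $B<2$. By (3.2) and (3.3), as $s\downarrow0$,
$$\frac{d}{dm}\Big|_{m=0}\mathbb Ee^{s\zeta^m}=s\big(\mathbb Ee^{s(1-BU)}-\mathbb Ee^{s\zeta}\big)=\Big(1-\frac B2\Big)s^2+O(s^{p+1}).$$
This is positive for small $s$. We can therefore choose $s>0$, $m>0$ and then $\lambda>1$ such that
$$\mathbb Ee^{s\zeta^m}>\mathbb Ee^{\lambda s\zeta}>\mathbb Ee^{s\zeta}.$$
Taking $n$-th powers proves the assertion on Laplace transforms and shows that $\lambda_n\ge\lambda$. By (3.1), $K_n\ge(\lambda-1)n$.

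**Proof of (c).** Here $B=2$ and $b'(0)=1/(2pc^p)$. Hence
$$1-m-\frac{b(m)}2=-2\gamma m+O(m^2),\qquad \gamma:=\frac12+\frac1{8pc^p}.$$
The characteristic function $\chi_m$ of $\zeta^m$ satisfies $\chi_m(\theta)=1+\alpha(i\theta)^p+O(\theta^2)$, uniformly for small $m$. Apply (3.2) to $h(x)=e^{i\theta x}$, divide by $\chi_m$, and integrate in $m$. For small $m$ and $\theta$, this gives

$$\log\frac{\chi_m(\theta)}{\chi(\theta)}=-\alpha m(i\theta)^{p+1}-\gamma m^2(i\theta)^2+O\big(m|\theta|^3+m^3\theta^2\big). \tag{3.16}$$

Fix $p$, and suppose that $K_n\le K$ for an integer $K$ and infinitely many $n$. Put $a_n:=(\alpha n)^{1/p}$, $m:=a_n/n$ and $s:=i\theta$. For all large such $n$ and every $t$, Fourier inversion gives

$$0\le n\Big[\mathbb E\Big(\frac{S_{n+K}}{a_n}-t\Big)_+-\mathbb E\Big(\frac{S_n^m}{a_n}-t\Big)_+\Big]=\frac n{2\pi}\int e^{-st}\,\frac{\chi(\theta/a_n)^{n+K}-\chi_m(\theta/a_n)^n}{s^2}\,d\theta .$$

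Choose a small $\theta_0>0$. For $|\theta|\le\theta_0a_n$, (3.4) and (3.16) bound $n$ times the integrand by a constant multiple of $(|\theta|^{p-2}+1+|\theta|^{p-1})e^{-\kappa|\theta|^p}$. The rest of the integral is exponentially small, because $|\chi_m|\le|\chi|+m$. Dominated convergence yields

$$\int e^{s^p-st}\big(s^{p-1}+\gamma+Ks^{p-2}\big)\,d\theta\ge0\qquad\text{for all }t\in\mathbb R. \tag{3.17}$$

If (c) were false, (3.17) would hold with a single $K$ along a sequence $p\uparrow2$. Along this sequence $\gamma\to11/16$. Dominated convergence would then give
$$\sqrt\pi\,e^{-t^2/4}\Big(\frac t2+\frac{11}{16}+K\Big)\ge0\qquad\text{for all }t\in\mathbb R,$$
which fails for sufficiently negative $t$. Theorem 2.1 is proved. $\square$
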